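# A Short Proof of the Secular-Equation Solution for Robust Minimum Variance Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz and Boyd compute the robust minimum variance beamformer from a zero of a rational function, and they bound that zero from below. We give a short proof of their result under their assumptions: a positive definite covariance and a non-degenerate uncertainty ellipsoid. One identity shows that a solution of the Lagrange equations meets the gain constraint exactly when its multiplier is positive. For a feasible problem, it follows that the function has a single positive zero, and the bound can be read off there. The proof uses no duality theory, inertia counts, or monotonicity analysis. The bound, originally stated as strict, is sometimes attained, and we determine when.

## 1 INTRODUCTION

An array of $m$ sensors receives a narrow-band source in noise and interference, and a beamformer combines the sensor outputs using weights $w\in\mathbf C^m$. If $a$ is the response of the array to the source and $R_y$ is the covariance of the outputs, the source has gain $w^*a$ and the output power is $w^*R_yw$. Capon's method [1] minimizes the power at unit gain. When $a$ is known only to lie in an ellipsoid, the *robust minimum variance beamformer* (RMVB) of Lorenz and Boyd [4], [5] minimizes the power subject to $\mathbf{Re}\,w^*a\ge1$ throughout that ellipsoid.

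Stack real and imaginary parts, and put $n=2m$. The weights become a vector $x\in\mathbf R^n$, the power becomes $x^TRx$, and the ellipsoid becomes $\{Au+c\mid\|u\|\le1\}$. By the Cauchy–Schwarz inequality, the least value of $x^T(Au+c)$ over the ellipsoid is

$$
g(x)=c^Tx-\|A^Tx\|.
$$

The RMVB therefore solves

$$
\begin{array}{ll}\text{minimize}&x^TRx\\ \text{subject to}&g(x)\ge1.\end{array}\tag{1}
$$

As in [5], we assume that $R$ is symmetric positive definite and that $A\in\mathbf R^{n\times n}$ is invertible.

Lorenz and Boyd replace the constraint by $\|A^Tx\|^2=(c^Tx-1)^2$. With $Q=AA^T-cc^T$, the resulting *Lagrange equations* are

$$
(R+\lambda Q)x=-\lambda c,\qquad x^TQx+2c^Tx-1=0.\tag{2}
$$

For those $\lambda$ at which $R+\lambda Q$ is nonsingular, define

$$
x(\lambda)=-\lambda(R+\lambda Q)^{-1}c,\qquad f(\lambda)=x(\lambda)^TQx(\lambda)+2c^Tx(\lambda)-1.
$$

Then $(x(\lambda),\lambda)$ solves (2) exactly when the *secular equation* $f(\lambda)=0$ holds.

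To evaluate $f$, choose $W$ with $W^TRW=I$ and $W^TQW=\Gamma=\mathbf{diag}(\gamma_1,\dots,\gamma_n)$, and put $\bar c=W^Tc$. The $\gamma_i$ are the generalized eigenvalues of $Q$ and $R$. Substituting $x(\lambda)=-\lambda W(I+\lambda\Gamma)^{-1}\bar c$ gives

$$
f(\lambda)=\sum_{i=1}^n\frac{\bar c_i^2\,\lambda(-2-\lambda\gamma_i)}{(1+\lambda\gamma_i)^2}-1.\tag{3}
$$

Squaring the constraint introduces spurious solutions, for which $c^Tx-1=-\|A^Tx\|$. The task is to decide which zero of $f$ gives the RMVB, and to locate it.

### 1.1 Previous work

The original proof [5, §§1.3.1–1.3.3] has three stages. It produces a zero from the matrix inversion lemma and the limits of $f$ at a pole and at infinity. It decides which zeros are admissible by comparing the inertias of two Schur complements. It then justifies a lower bound by following a root as one term of (3) is deformed into the whole sum.

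The shortest treatments of (1) known to us change the scalar equation. Li, Stoica, and Wang [3] optimize over the array response rather than the weights. They introduce a multiplier, diagonalize, and study a monotone function, and then prove separately that the resulting weights solve the cone program. Zhao, Zhou, Pu, and Palomar [8] use simultaneous diagonalization, phase alignment, and the Karush–Kuhn–Tucker conditions to reach an equation in an auxiliary variable. Their analysis also covers singular covariances and flat ellipsoids, which we do not consider. They cite the several zeros of $f$, and the intricate bound used to isolate the right one, as a drawback of the original method. To recover the Lorenz–Boyd result from either treatment, one must still translate back to $f$ and prove the bound; see §3.3.

Our approach differs in that we read the sign of $c^Tx-1$ directly from (2). Existence, uniqueness, and optimality of the positive zero then follow without a change of problem, a diagonalization, or any study of the graph of a scalar function. The form (3) is needed only for the bound.

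The individual devices are familiar. Multiplying a stationarity equation by $x$ and normalizing a homogeneous constraint are standard, and a relation between multiplier and optimal value also appears in [8]. The Cauchy–Schwarz step in Lemma 1 is the least-favorable-signal argument of robust filtering [6], [2], applied to a constraint of the type introduced in [7] and [4]. The idea of keeping one term of (3) is due to Lorenz and Boyd. We use it as an inequality at the zero itself, which makes their deformation argument unnecessary.

### 1.2 The secular-equation solution

The chapter [5] has no numbered theorem. Its central result is spread over §§1.3.1–1.3.3, and we collect it here in slightly sharper form.

**Theorem.** *Let $R$ be symmetric positive definite and let $A$ be invertible. Problem (1) is feasible if and only if $c^T(AA^T)^{-1}c>1$. In that case the following hold.*

**(a)** *The function $f$ has exactly one positive zero $\lambda^\star$. The unique optimal solution of (1) is $x(\lambda^\star)$, and $g(x(\lambda^\star))=1$.*

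**(b)** *One generalized eigenvalue $\gamma_j$ is negative and the others are positive. Moreover, $\gamma_j+\bar c_j^2>0$, and with $\lambda_{\min}=-1/\gamma_j$,*

$$
\lambda^\star\ \ge\ \hat\lambda:=\frac{-1-|\bar c_j|(\gamma_j+\bar c_j^2)^{-1/2}}{\gamma_j}\ >\ 2\lambda_{\min}.\tag{4}
$$

*We have $\lambda^\star=\hat\lambda$ if and only if $\bar c_i=0$ for all $i\ne j$.*

**(c)** *For $\lambda>0$ with $\lambda\ne\lambda_{\min}$, these conditions are equivalent: $c^Tx(\lambda)>1$; the matrix $R+\lambda Q$ has a negative eigenvalue; $\lambda>\lambda_{\min}$.*

In [5], uniqueness is asserted among the zeros above $\lambda_{\min}$, and the bound is written $\lambda^\star>\hat\lambda$. That strict inequality is false in the equality case of (b), and we prove it in every other case.

### 1.3 Outline of the paper

In §2 we work through an example with one sensor. The proof occupies §3: feasibility comes first, followed by parts (a), (b), and (c) in §3.1, §3.2, and §3.3. A summary is given in §4.

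## 2 A SMALL EXAMPLE

Take $n=2$, $R=A=I$, and $c=(2,0)$. Then $Q=\mathbf{diag}(-3,1)$, and

$$
x(\lambda)=\Big(\frac{2\lambda}{3\lambda-1},\,0\Big),\qquad f(\lambda)=\frac{(3\lambda+1)(\lambda-1)}{(1-3\lambda)^2}.
$$

The positive zero $\lambda=1$ gives the RMVB, $x=(1,0)$. The negative zero $\lambda=-1/3$ gives the spurious point $x=(1/3,0)$, whose worst-case gain is $1/3$. At both zeros, $\lambda$ and $c^Tx-1$ have the same sign, and we will see that this always happens.

Here $\gamma_1=-3$ and $\bar c_1=2$, so $\hat\lambda=1=\lambda^\star$. The first inequality in (4) therefore cannot be made strict in general.

## 3 ROBUST WEIGHT SELECTION

The function $g$ is positively homogeneous, so (1) is feasible exactly when $g$ takes a positive value. In the variable $y=A^Tx$, we have $g(x)=(A^{-1}c)^Ty-\|y\|$. This is never positive if $\|A^{-1}c\|\le1$, and otherwise it is positive at $y=A^{-1}c$. Since $\|A^{-1}c\|^2=c^T(AA^T)^{-1}c$, the feasibility criterion follows. From now on we assume that it holds.

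### 3.1 The sign of the Lagrange multiplier

With $t=c^Tx-1$, the Lagrange equations (2) read

$$
Rx=\lambda\,(tc-AA^Tx),\qquad\|A^Tx\|^2=t^2.\tag{5}
$$

Multiplying the first by $x^T$ and using the second gives $x^TRx=\lambda\big(t(t+1)-t^2\big)$, that is,

$$
x^TRx=\lambda t.\tag{6}
$$

The point $x=0$ violates the second equation of (5), so the left side of (6) is positive. Hence $\lambda$ and $t$ have the same sign.

**Lemma 1** *If $(x,\lambda)$ solves (2) and $\lambda>0$, then $g(x)=1$ and $x$ is the unique optimal solution of (1).*

*Proof:* By (6), $t>0$. Thus $t=\|A^Tx\|$, which says that $g(x)=1$. For any feasible $z$, (5) and the Cauchy–Schwarz inequality give

$$
z^TRx=\lambda\big(t\,c^Tz-(A^Tz)^TA^Tx\big)\ \ge\ \lambda t\,g(z)\ \ge\ \lambda t=x^TRx.
$$

Therefore $z^TRz\ge x^TRx+(z-x)^TR(z-x)$, and the last term is positive unless $z=x$. □

**Lemma 2** *The function $f$ has a positive zero.*

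*Proof:* The feasible set is closed and nonempty and $R$ is positive definite, so (1) has a minimizer $x\ne0$. Put $p=x^TRx>0$. Whenever $g(z)>0$, the point $z/g(z)$ is feasible, and so

$$
z^TRz-p\,g(z)^2\ge0.
$$

Taking $z=x$ shows that $g(x)=1$. The left side thus vanishes at $x$ and has a local minimum there. It is differentiable at $x$, because $t=c^Tx-1=\|A^Tx\|>0$. Setting its gradient to zero gives

$$
Rx=p\,(c-AA^Tx/t),
$$

so (5) holds with $\lambda=p/t>0$.

It remains to check that $f$ is defined at $\lambda$. Suppose $(R+\lambda Q)v=0$. Multiplying the first equation of (2) by $v^T$ gives $c^Tv=0$. Then $0=v^T(R+\lambda Q)v=v^TRv+\lambda\|A^Tv\|^2$, so $v=0$. Hence $x=x(\lambda)$ and $f(\lambda)=0$. □

By Lemma 1, all positive zeros of $f$ give the same point $x$, the unique optimal solution. By (6), that point determines $\lambda$. Together with Lemma 2, this proves (a).

*Remark:* No bound is needed to recognize the correct zero. Any method that returns a positive zero of $f$ has found the RMVB.

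### 3.2 The lower bound

**Lemma 3** *Part (b) of the theorem holds.*

*Proof:* At most one $\gamma_i$ is nonpositive. Otherwise $v^TQv\le0$ on a two-dimensional subspace. That subspace contains some $v\ne0$ with $c^Tv=0$, for which $v^TQv=\|A^Tv\|^2>0$, a contradiction.

At $\lambda=\lambda^\star$, the terms of the sum in (3) add up to one. Some term, say the $j$th, is therefore positive, which forces $\bar c_j\ne0$ and $\lambda^\star\gamma_j<-2$. So $\gamma_j<0$, and all other $\gamma_i$ are positive. The other terms are then nonpositive, and they vanish only if their $\bar c_i$ do. Consequently the $j$th term is at least one, with equality exactly when $\bar c_i=0$ for all $i\ne j$.

In terms of $s=-1-\lambda^\star\gamma_j>1$, this inequality is

$$
\frac{\bar c_j^2\,(s^2-1)}{-\gamma_j\,s^2}\ge1,\qquad\text{or equivalently}\qquad(\gamma_j+\bar c_j^2)\,s^2\ge\bar c_j^2.
$$

Hence $\gamma_j+\bar c_j^2>0$, and

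$$
s\ \ge\ |\bar c_j|(\gamma_j+\bar c_j^2)^{-1/2}\ >\ 1,
$$

where the last step uses $\gamma_j<0$. Since $\lambda^\star=(1+s)\lambda_{\min}$, this is (4), with the stated equality case. □

### 3.3 Some remaining details

Part (c) was the original means of excluding spurious zeros. We have not needed it, but it follows from the identity $\det(M+uv^T)=(1+v^TM^{-1}u)\det M$ for nonsingular $M$. For $\lambda>0$ with $\lambda\ne\lambda_{\min}$,

$$
0<\det(R+\lambda AA^T)=\det(R+\lambda Q+\lambda cc^T)=\big(1-c^Tx(\lambda)\big)\det(R+\lambda Q).
$$

So $c^Tx(\lambda)>1$ exactly when $\det(R+\lambda Q)<0$. Now $W^T(R+\lambda Q)W=I+\lambda\Gamma$, and every diagonal entry other than $1+\lambda\gamma_j$ is positive. Each of the three conditions in (c) is therefore equivalent to $1+\lambda\gamma_j<0$. This completes the proof of the theorem. □

*Remark:* To compare with the monotone route, put $y=\lambda(R+\lambda AA^T)^{-1}c$, with $\lambda$ as in (c). Then $(R+\lambda Q)y=-\lambda(c^Ty-1)c$, so

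$$
x(\lambda)=\frac{y}{c^Ty-1},\qquad f(\lambda)=\frac{\|A^Ty\|^2-1}{(c^Ty-1)^2}.
$$

Up to reparametrization, $\|A^Ty\|=1$ is the monotone equation of [3]. Thus (a) can also be assembled from the analysis of that equation, the equivalence proof in [3], and this change of variable. Identity (6) and Lemmas 1 and 2 replace all three steps.

## 4 SUMMARY

For a feasible problem with positive definite covariance and a non-degenerate ellipsoid, the argument rests on three observations:

- Every solution of the Lagrange equations satisfies $x^TRx=\lambda(c^Tx-1)$. A positive multiplier therefore gives a feasible point, and the Cauchy–Schwarz inequality shows that this point is optimal.
- The optimal point supplies a positive multiplier and determines it, so the secular equation has exactly one positive root.
- At that root, one term of the secular sum is at least one. This inequality, rearranged, is the Lorenz–Boyd bound.
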